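# Confidence bands for iterative deconvolution – conjugate gradients miss the optimal uniform rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study iterative estimators in the non-periodic inverse regression model with Gaussian errors, a known convolution function whose Fourier transform decays regularly with degree $\beta>1$, and a compactly supported signal of Hölder smoothness $s$. The iterations are run for the convolution operator on the whole line. We prove that conjugate gradients for the normal equation miss the minimax sup-norm rate by a positive power of the sample size. This holds for every $s>0$ and every stopping rule, including an oracle which knows the signal. Hence no honest confidence band of optimal width can be centred at a conjugate gradient iterate. The proof shows that noise forces the data-dependent filter of the method into a universal oscillating form. For the $\nu$-method we locate the critical smoothness at $\beta(2\nu-1/2)$. Below it the usual uniform rate is attained and asymptotically exact bands exist. Above it every stopping rule loses a power of the sample size. The exact size of these losses is not determined.

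Keywords: Confidence bands, Conjugate gradients, Deconvolution, Iterative regularization, Orthogonal polynomials, Rates of convergence

## 1 Introduction

Consider the observations

$$Y_j=(A\theta)(z_j)+\epsilon_j,\qquad j=-n,\dots,n, \tag{1}$$

where $z_j=j/N$, $N=na_n$ and $a_n\to0$. The errors are independent $\mathcal N(0,\sigma^2)$ variables, and $A\theta=\Psi*\theta$ is the convolution on $\mathbb R$ with a known function $\Psi$.

Birke, Bissantz and Holzmann (2008) derived uniform confidence bands in this model from a kernel estimator. For their gel electrophoresis data they turned instead to an iterative scheme, the $\nu$-method, which reproduced the peaks better. Their theory does not cover that scheme, and its simulated coverage was 79% at the nominal level 90%. The gap is a general one. Deconvolution is often computed by stopping an iteration early, whereas sup-norm theory has concentrated on kernel estimators (Bissantz et al., 2007a; Proksch, Bissantz and Dette, 2015), wavelet estimators (Lounici and Nickl, 2011) and Tikhonov regularization (Babii, 2020).

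In Hilbert space norms the iterations are well understood. The $\nu$-method of Brakhage (1987) is rate optimal up to smoothness $2\beta\nu$ (Engl, Hanke and Neubauer, 1996; Bissantz et al., 2007b). Conjugate gradients (CG) have no such limit. Suitably stopped, they are optimal for every degree of smoothness, by Nemirovskii (1986) for deterministic noise. Statistical counterparts are due to Blanchard and Mathé (2012), Blanchard and Krämer (2016) and Hucker and Reiß (2024). To our knowledge, it has been open whether CG can also be stopped so as to attain the optimal uniform rate, which governs the width of a band. We show that it cannot.

To define the estimators, write $\Phi_f(\omega)=\int f(x)e^{i\omega x}dx$, $g=A\theta$ and

$$\Lambda=|\Phi_\Psi|^2,\qquad \hat\Phi_g(\omega)=\frac1N\sum_jY_je^{i\omega z_j},\qquad g^*(x)=\frac1N\sum_jY_j\Psi(z_j-x).$$

The iterations start at zero and are applied to the normal equation $A^*A\theta=g^*$ in $L^2(\mathbb R)$. The $k$th iterate is $\hat\theta_k=q_k(A^*A)g^*$ with a polynomial $q_k$ of degree less than $k$. In terms of the residual polynomial $r_k(\lambda)=1-\lambda q_k(\lambda)$,

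$$\hat\theta_k(x)=\frac1{2\pi}\int_{\mathbb R}e^{-i\omega x}\,\big(1-r_k(\Lambda(\omega))\big)\frac{\hat\Phi_g(\omega)}{\Phi_\Psi(\omega)}\,d\omega. \tag{2}$$

This is the form of regularization used by Birke et al. We consider two families and attach an *index* $\alpha$ to each method.

For the $\nu$-method, $\nu>0$, the index is $\alpha=2\nu-1/2$, and $r_k$ is the normalized Jacobi polynomial

$$\rho_k^\alpha(\lambda)=P_k^{(\alpha,-1/2)}(1-2\lambda)\big/P_k^{(\alpha,-1/2)}(1).$$

For the conjugate gradient type method $\mathrm{CG}_m$, $m=0,1,\dots$ (cf. Hanke, 1995), the index is $\alpha=m-1/(2\beta)$, with $\beta$ from Assumption 1 below. Here $r_k$ has degree $k$ and is determined by $r_k(0)=1$ and

$$\int_{\mathbb R} r_k(\Lambda)\,P(\Lambda)\,\Lambda^{m+1}|\hat\Phi_g|^2\,d\omega=0\quad\text{for all polynomials } P\text{ of degree}<k. \tag{3}$$

These estimators are nonlinear in the data. $\mathrm{CG}_0$ is ordinary CG, the iteration behind LSQR and partial least squares. $\mathrm{CG}_1$ is the iteration behind LSMR.

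Section 2 contains the lower bound and the description of the CG filter on which it rests. Section 3 gives rates and bands for the $\nu$-method, and Section 4 lists what remains open. The proofs are collected in the appendix.

## 2 Uniform convergence of iterative methods

### 2.1 Regularity assumptions

**Assumption 1.** $\Psi$ is a probability density, and $\Phi_\Psi$ is infinitely differentiable and has no real zeros. There are $\beta>1$, $\delta\in(0,1]$ and $C_\Psi\in\mathbb C\setminus\{0\}$ such that for every integer $p\ge0$,

$$\frac{d^p}{d\omega^p}\big(\omega^\beta\Phi_\Psi(\omega)-C_\Psi\big)=O(\omega^{-p-\delta}),\qquad\omega\to\infty.$$

Examples are the Laplace density ($\beta=2$) and the gamma densities with shape $\beta>1$. Under Assumption 1, $\Psi$ is continuous and decays faster than every power, and all indices satisfy $\alpha>-1/2$.

**Assumption 2.** $N\ge n^c$ for some $c>0$, and $\sup_{|z|\ge 1/a_n-1}z^2\Psi(z)=O(N^{-p})$ for every $p$.

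The second condition holds if $a_n$ decays like a power of $n$. If $\Psi$ has exponential tails, $a_n\log n\to0$ suffices.

Fix $s,M>0$. Let $\|\theta\|_s$ be the sum of the sup-norms of the derivatives of order at most $\lceil s\rceil-1$ and of the Hölder constant, with exponent $s-\lceil s\rceil+1$, of the last of them. Put

$$\Theta=\{\theta:\mathbb R\to\mathbb R:\ \operatorname{supp}\theta\subset[0,1],\ \|\theta\|_s\le M\},\qquad \psi_n=\Big(\frac{\log N}{N}\Big)^{s/(2s+2\beta+1)},$$

and write $\|\cdot\|_{[0,1]}$ for the sup-norm on $[0,1]$. The sequence $\psi_n$ is the usual uniform rate in deconvolution (cf. Lounici and Nickl, 2011). By Theorem 5, the minimax risk over $\Theta$ is $O(\psi_n)$.

### 2.2 A lower bound for every stopping rule

Our main result is the following.

**Theorem 1.** *Let Assumptions 1 and 2 hold. Let $\hat\theta_k$ be the iterates of $\mathrm{CG}_m$ or of the $\nu$-method, with index $\alpha$, and suppose that $s>\alpha\beta$. There is $\kappa>0$, depending only on $s,\alpha,\beta,\delta$, with the following property. For every infinitely differentiable $\theta_0\in\Theta$ with $\|\theta_0\|_s<M$ there are $\theta_n\in\Theta$, converging uniformly to $\theta_0$, such that*

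$$P_{\theta_n}\Big(\inf_{k\ge1}\|\hat\theta_k-\theta_n\|_{[0,1]}\ge N^\kappa\psi_n\Big)\to1 .$$

The infimum is inside the probability, so no choice of $k$ avoids the loss. The condition $s>\alpha\beta$ reads as follows.

| Method | A power of $N$ is lost if |
|---|---|
| CG | $s>0$ |
| $\mathrm{CG}_m$, $m\ge1$ | $s>m\beta-1/2$ |
| $\nu$-method | $s>\beta(2\nu-1/2)$ |

**Corollary 2.** *Under the assumptions of Theorem 1, consider any band on $[0,1]$ which always contains the graph of some iterate and has asymptotic coverage at least $1-\gamma$, uniformly over $\Theta$. Under $\theta_n$, its maximal width is at least $N^\kappa\psi_n$ with probability at least $1-\gamma-o(1)$.*

Along subsequences the loss also occurs at fixed signals, and such signals are typical in the sense of Baire.

**Corollary 3.** *Under the assumptions of Theorem 1,*

$$\limsup_{n\to\infty}P_\theta\Big(\inf_{k\ge1}\|\hat\theta_k-\theta\|_{[0,1]}\ge N^\kappa\psi_n/2\Big)=1$$

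*for all $\theta$ in a dense $G_\delta$ subset of $\Theta$, equipped with the uniform metric.*

**Remark 1.** For the Laplace density one may take $a_n=(\log n)^{-2}$, so the loss does not require a long observation window. The functions $\theta_n$ are eventually nonnegative if $\theta_0\ge0$ and $\theta_0>0$ on $[1/8,7/8]$.

### 2.3 The filter of conjugate gradients

The polynomial in (3) is random and depends on $\theta$. We describe it near $\lambda=0$ when noise dominates the high-frequency part of $|\hat\Phi_g|^2$. Put

$$B_k(\lambda)=k^2\lambda\,\rho_{k-1}^{\alpha+1}(\lambda).$$

**Theorem 4.** *Let Assumptions 1 and 2 hold, let $r_k$ belong to $\mathrm{CG}_m$, and let $0<\xi<1$ and $\xi'=\xi\delta/(160\beta(\alpha+3))$. There is a constant $C$ such that the following holds with probability tending to one, uniformly over $\Theta$. For every $k\in[N^\xi,N]$ with*

$$\int_{\{\Lambda\le N^\xi/k^2\}}\Lambda^{m+1}|E\hat\Phi_g|^2\,d\omega\le N^{-1-\xi}k^{-2\alpha-2} \tag{4}$$

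*there is $b_k\in\mathbb R$ such that $R_k=r_k-\rho_k^\alpha-b_kB_k$ satisfies*

$$|R_k(\lambda)|+k^{-2}|R_k'(\lambda)|\le C(1+|b_k|)N^{-\xi'},\qquad 0\le\lambda\le N^{2\xi'}/k^2 .$$

Up to one free coefficient, ordinary CG therefore behaves on this range like the $\nu$-method with the small parameter $\nu=(1-1/\beta)/4$.

This explains Theorem 1. A short feature of $\theta$ carries too little energy to affect (3), so it is processed by a filter fitted to the noise. In the variable $u=k\sqrt\lambda$, the polynomial $\rho_k^\alpha$ oscillates with amplitude of order $u^{-\alpha-1/2}$. A chirp with matching phase is focused to a point, which gains a factor $u^{1/2}$. Its error is thus $u^{-\alpha}$ times its height, and for CG we have $\alpha<0$. There is room in $[0,1]$ for a chirp matched to each relevant $k$.

**Remark 2.** Brakhage (1987) obtained the $\nu$-methods by replacing the weight in (3) by a Jacobi weight. Oscillating shrinkage factors of partial least squares were described by Butler and Denham (2000). Perturbation results for the orthogonal polynomials of Krylov methods are given by Ding and Trogdon (2024). Our proof of Theorem 4 is a quantitative form of the localization method of Lubinsky (2008); for the passage from kernels to single polynomials see also Lubinsky (2020). The factor $u^{1/2}$ is familiar from the sup-norm instability of dispersive difference schemes (Brenner, Thomée and Wahlbin, 1975).

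## 3 Confidence bands for the $\nu$-method

For the $\nu$-method the threshold in Theorem 1 is sharp. Let $X_k$ be the estimator (2) computed from independent standard normal variables in place of the $Y_j$. Let $c_{k,\gamma}$ be the $(1-\gamma)$-quantile of $\|X_k\|_{[0,1]}$, which can be simulated.

**Theorem 5.** *Let Assumptions 1 and 2 hold, and let $\hat\theta_k$ be the $\nu$-method with $s<\beta(2\nu-1/2)$. Suppose that $h=k^{-1/\beta}\to0$ and $Nh^{2\beta+1}\ge1$. Then*

$$\sup_{\theta\in\Theta}E\|\hat\theta_k-\theta\|_{[0,1]}\le C\Big(h^s+\Big(\frac{\log N}{Nh^{2\beta+1}}\Big)^{1/2}\Big),$$

*which is $O(\psi_n)$ for $h^s\asymp\psi_n$. If moreover $Nh^{2s+2\beta+1}\log N\to0$ and $\hat\sigma-\sigma=o_P(1/\log N)$ uniformly over $\Theta$, then for $0<\gamma<1$, uniformly over $\Theta$,*

$$P_\theta\big(|\hat\theta_k(x)-\theta(x)|\le\hat\sigma c_{k,\gamma}\text{ for all }x\in[0,1]\big)\to1-\gamma,$$

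*and $c_{k,\gamma}^2=O(\log N/(Nh^{2\beta+1}))$.*

By Markov's inequality, the first statement gives a conservative band of width $O(\psi_n)$. The second gives an asymptotically exact band whose width exceeds this by a logarithmic factor.

**Remark 3.** The electrophoresis analysis of Birke et al. uses $\nu=1$ and $\beta=2$. The critical smoothness is then 3, whereas Hilbert space theory gives 4.

## 4 Conclusions

In Hilbert space norms, conjugate gradients adapt their filter to any smoothness, while the $\nu$-method has to be tuned. For uniform inference in model (1) the comparison is reversed. The $\nu$-method with $\nu>s/(2\beta)+1/4$ supports bands of width $O(\psi_n)$, and ordinary CG does so for no $s$.

The exponent $\kappa$ produced by our proof is small, and the exact uniform rate of CG remains unknown. We have not treated the boundary $s=\alpha\beta$, nor upper bounds for $\mathrm{CG}_m$ when $s<m\beta-1/2$. The proof of Theorem 4 uses the continuous spectrum of $A^*A$. It therefore does not cover the periodic model or the replacement of $A$ by a finite matrix.

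## References

Babii, A. (2020), Honest confidence sets in nonparametric IV regression and other ill-posed models. *Econometric Theory* **36**, 658–706.

Birke, M., Bissantz, N. and Holzmann, H. (2008), Confidence bands for inverse regression models – with application to gel electrophoresis. Preprint.

Bissantz, N., Dümbgen, L., Holzmann, H. and Munk, A. (2007a), Nonparametric confidence bands in deconvolution density estimation. *J. R. Statist. Soc. B* **69**, 483–506.

Bissantz, N., Hohage, T., Munk, A. and Ruymgaart, F. (2007b), Convergence rates of general regularization methods for statistical inverse problems and applications. *SIAM J. Numer. Anal.* **45**, 2610–2636.

Blanchard, G. and Krämer, N. (2016), Convergence rates of kernel conjugate gradient for random design regression. *Anal. Appl.* **14**, 763–794.

Blanchard, G. and Mathé, P. (2012), Discrepancy principle for statistical inverse problems with application to conjugate gradient iteration. *Inverse Problems* **28**, 115011.

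Brakhage, H. (1987), On ill-posed problems and the method of conjugate gradients. In *Inverse and Ill-Posed Problems*, Academic Press, 165–175.

Brenner, P., Thomée, V. and Wahlbin, L. B. (1975), *Besov Spaces and Applications to Difference Methods for Initial Value Problems*. Springer.

Butler, N. A. and Denham, M. C. (2000), The peculiar shrinkage properties of partial least squares regression. *J. R. Statist. Soc. B* **62**, 585–593.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2017), Central limit theorems and bootstrap in high dimensions. *Ann. Probab.* **45**, 2309–2352.

Ding, X. and Trogdon, T. (2024), A Riemann–Hilbert approach to the perturbation theory for orthogonal polynomials: applications to numerical linear algebra and random matrix theory. *Int. Math. Res. Not.*

Engl, H. W., Hanke, M. and Neubauer, A. (1996), *Regularization of Inverse Problems*. Kluwer.

Hanke, M. (1995), *Conjugate Gradient Type Methods for Ill-Posed Problems*. Longman.

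Hucker, L. and Reiß, M. (2024), Early stopping for conjugate gradients in statistical inverse problems. Preprint.

Lounici, K. and Nickl, R. (2011), Global uniform risk bounds for wavelet deconvolution estimators. *Ann. Statist.* **39**, 201–231.

Lubinsky, D. S. (2008), A new approach to universality limits at the edge of the spectrum. *Contemp. Math.* **458**, 281–290.

Lubinsky, D. S. (2020), Pointwise asymptotics for orthonormal polynomials at the endpoints of the interval via universality. *Int. Math. Res. Not.*

Nemirovskii, A. S. (1986), The regularizing properties of the adjoint gradient method in ill-posed problems. *USSR Comput. Math. Math. Phys.* **26**(2), 7–16.

Proksch, K., Bissantz, N. and Dette, H. (2015), Confidence bands for multivariate and time dependent inverse regression models. *Bernoulli* **21**, 144–175.

Stein, E. M. (1993), *Harmonic Analysis*. Princeton University Press.

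Szegő, G. (1975), *Orthogonal Polynomials*, 4th ed. American Mathematical Society.

## 5 Appendix: Proofs

Constants $c,C,L$ do not depend on $n$, $k$ or $\theta\in\Theta$, and $n$ is large. A term is *negligible* if it is $O(N^{-p})$ for every $p$. "With high probability" means with probability tending to one, uniformly over $\Theta$.

Put $t=|\Phi_\Psi|$. This function is even, and by Assumption 1, as $\omega\to\infty$,

$$t\asymp\omega^{-\beta},\qquad -t'\asymp\omega^{-\beta-1},\qquad t''\asymp\omega^{-\beta-2},\qquad t^{(p)}=O(\omega^{-\beta-p}).$$

Poisson summation and Assumption 2 give, uniformly in $\omega$ and $\theta$,

$$E\hat\Phi_g(\omega)=\sum_{l\in\mathbb Z}(\Phi_\Psi\Phi_\theta)(\omega+2\pi lN)+\text{negligible}. \tag{5}$$

We repeatedly use the polynomial Markov inequality $\|P'\|_{[0,1]}\le2(\deg P)^2\|P\|_{[0,1]}$. Let $\mu_*(d\lambda)=\lambda^\alpha(1-\lambda)^{-1/2}d\lambda$ on $[0,1]$, with $L^2$-norm $\|\cdot\|_*$ and orthonormal polynomials $p_k^*$. These are multiples of the $\rho_k^\alpha$.

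**Lemma 6.** *(Szegő, 1975, (4.3.3), (4.21.7) and Theorems 7.32.1, 7.32.2, 8.21.13) Let $\alpha>-1/2$ and $u=k\sqrt\lambda$. Then $\|\rho_k^\alpha\|_{[0,1]}=1$, $\|p_k^*\|_{[0,1]}=|p_k^*(0)|\asymp(k+1)^{\alpha+1/2}$, and on $[0,1]$*

$$|\rho_k^\alpha(\lambda)|\le C(1+u)^{-\alpha-1/2},\qquad\lambda\sqrt{1-\lambda}\,|(\rho_k^\alpha)'(\lambda)|\le C(1+u)^{-\alpha+1/2}. \tag{6}$$

*With $c_\alpha=\Gamma(\alpha+1)/\sqrt\pi$ and $\vartheta_\alpha=(\alpha+1/2)\pi/2$,*

$$\rho_k^\alpha(\lambda)=c_\alpha u^{-\alpha-1/2}\big(\cos(2u-\vartheta_\alpha)+O(1/u)\big),\qquad1\le u\le\sqrt k. \tag{7}$$

In (7) we have replaced Szegő's phase $(2k+\alpha+1/2)\arcsin\sqrt\lambda$ by $2u+O(1/u)$, which is valid on the stated range.

**Lemma 7.** *Suppose that $\Phi_H$ is supported in $[-C\omega_*,C\omega_*]$, with $|\Phi_H|\le \mathcal Mw^{-1/2}$ and $\omega_*|\Phi_H'|\le \mathcal Mw^{1/2}$. Then*

$$\|H\|_1\le C'\mathcal M,\qquad\int_{|x|>d}|H|\le C'\mathcal M\big(w/(\omega_*d)\big)^{1/2}.$$

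*Proof.* By Plancherel's identity, $\|H\|_2\le C\mathcal M(\omega_*/w)^{1/2}$ and $\|xH\|_2\le C\mathcal M(w/\omega_*)^{1/2}$. The Cauchy–Schwarz inequality gives the second bound, and the first follows on splitting the integral at $|x|=w/\omega_*$. □

**Proof of Theorem 4:** We start with a deterministic statement. For given $k$ and $U$ put

$$[f]=\sup_{0\le\lambda\le U^2/k^2}\big(|f(\lambda)|+k^{-2}|f'(\lambda)|\big).$$

This norm is submultiplicative.

**Lemma 8.** *Let $\alpha>-1/2$, $L\ge1$, $V=U^{10}$ and $V\le k\le V^L$. Let $\mu$ be a measure on $[0,1]$ with infinite support such that*

*(a) $|\mu[0,\lambda]-\mu_*[0,\lambda]|\le V^{-3}k^{-2\alpha-2}$ for $0\le\lambda\le V^2/k^2$,*

*(b) $\mu[0,1]\le V^L$, and $\|P\|_{[0,1]}^2\le V^L\int P^2d\mu$ whenever $\deg P\le k$.*

*Let $r$ be the $k$th orthogonal polynomial of $\mu$, with $r(0)=1$. If $U\ge U_0(\alpha,L)$, there is $b\in\mathbb R$ with*

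$$[r-\rho_k^\alpha-bB_k]\le C(\alpha,L)(1+|b|)/U.$$

*Proof. Localization.* Lemma 6 and the Markov inequality give

$$[Q]\le C\|Q\|_{[0,1]}\le Ck^{\alpha+1}\|Q\|_*\qquad(\deg Q\le2k). \tag{8}$$

Fix an integer $p\ge L(\alpha+2)+1$, put $l=\lceil kV^{-1/2}\rceil$, and define

$$Z(\sin^2x)=\Big(\frac{\sin((2l+1)x)}{(2l+1)\sin x}\Big)^{2p}.$$

Then $Z$ is a polynomial of degree $d=2pl\le CkV^{-1/2}$. It satisfies $Z(0)=1$, $0\le Z\le1$ on $[0,1]$, and $Z\le V^{-p}$ on $[V^2/k^2,1]$. Since $|Z'|\le2d^2$,

$$[1-Z]+[1-1/Z]\le CV^{-1/2}. \tag{9}$$

Let $\deg P<k$, with $\|P\|_\mu=1$ or $\|P\|_*=1$, where $\|\cdot\|_\mu$ is the norm of $L^2(\mu)$. By (b) or (8), $\|P\|^2_{[0,1]}\le CV^{L(2\alpha+2)}$. For $Q=PZ$, the interval $(V^2/k^2,1]$ therefore contributes at most $C/V$ to $\|Q\|_\mu^2$ and to $\|Q\|_*^2$. On the remaining interval, integration by parts, (a) and the Markov inequality give

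$$\Big|\int_{[0,V^2/k^2]}Q^2\,d(\mu-\mu_*)\Big|\le CV^{-3}k^{-2\alpha-2}\,V^2\|Q\|^2_{[0,1]}.$$

With (8) we obtain

$$\big|\|Q\|_\mu^2-\|Q\|_*^2\big|\le CV^{-1}(1+\|Q\|_*^2). \tag{10}$$

*Comparison of kernels.* Let $\lambda,\lambda'\in[0,U^2/k^2]$, and let $\ell(P)$ be one of the functionals

$$P(\lambda)\pm P(\lambda'),\qquad k^{-2}P'(\lambda)\pm P(\lambda').$$

Write $|\ell|_{j,\mu}$ and $|\ell|_{j,*}$ for its norms on the polynomials of degree less than $j$.

Take $P$ of unit norm and extremal for $|\ell|_{k-d,*}$. Then $Q=PZ$ has degree less than $k$, and $\|Q\|_\mu\le1+C/V$ by (10). By (8) and (9), $|\ell(P)-\ell(Q)|\le CV^{-1/2}k^{\alpha+1}$.

Conversely, take $P$ of unit norm and extremal for $|\ell|_{k,\mu}$. Then $Q=PZ$ has degree less than $k+d$, and $\|Q\|_*\le1+C/V$ by (10). Writing $P=Q/Z$ gives the same bound for $|\ell(P)-\ell(Q)|$. Hence

$$|\ell|_{k-d,*}-CV^{-1/2}k^{\alpha+1}\le|\ell|_{k,\mu}\le|\ell|_{k+d,*}+CV^{-1/2}k^{\alpha+1}.$$

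Moreover $|\ell|_{k+d,*}\le Ck^{\alpha+1}$, and

$$|\ell|^2_{k+d,*}-|\ell|^2_{k-d,*}=\sum_{j=k-d}^{k+d-1}\ell(p_j^*)^2\le CV^{-1/2}k^{2\alpha+2}.$$

Thus $|\ell|_{k,\mu}^2=|\ell|_{k,*}^2+O(V^{-1/2}k^{2\alpha+2})$. Let $K$ and $K_*$ be the reproducing kernels of the polynomials of degree less than $k$ for $\mu$ and $\mu_*$. Polarization yields

$$[K(\cdot,\lambda')-K_*(\cdot,\lambda')]\le CV^{-1/2}k^{2\alpha+2}.$$

For $F(\lambda,\lambda')=k^{-2\alpha}(\lambda-\lambda')K(\lambda,\lambda')$ and its analogue $F_*$, this gives

$$[F(\cdot,\lambda')-F_*(\cdot,\lambda')]\le CU^{-3}. \tag{11}$$

*From the kernel to the polynomial.* Write $\rho=\rho_k^\alpha$ and $B=B_k$. The polynomial $K_*(\cdot,0)$ is orthogonal to all polynomials of lower degree with respect to $\lambda\mu_*(d\lambda)$. It therefore equals $K_*(0,0)\rho_{k-1}^{\alpha+1}$, so that $F_*(\cdot,0)=aB$ with $a=k^{-2\alpha-2}K_*(0,0)\asymp1$.

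By the Christoffel–Darboux formula, $F_*$ is a multiple of $p_k^*(\lambda)p_{k-1}^*(\lambda')-p^*_{k-1}(\lambda)p^*_k(\lambda')$. Hence $\rho,B$ is a basis of the span of $p^*_k,p^*_{k-1}$, and

$$F_*(\lambda,\lambda')=a\big(B(\lambda)\rho(\lambda')-\rho(\lambda)B(\lambda')\big). \tag{12}$$

The same formula for $\mu$ shows, on multiplying out, that

$$r(\lambda)F(\lambda',0)=r(\lambda')F(\lambda,0)-F(\lambda,\lambda'). \tag{13}$$

Take $\lambda'=1/(4k^2)$. The Markov inequality gives $1/8\le B(\lambda')\le1/4$, $[\rho]\le3$ and $[B]\le CU^2$. Put $b=(r(\lambda')-\rho(\lambda'))/B(\lambda')$, so that $|r(\lambda')|\le1+|b|$. Inserting (11) and (12) into (13) gives

$$[r-\rho-bB]\le C(1+|b|)U^{-3}U^2,$$

which is the assertion. □

We apply the lemma to the weight in (3). Let $\mathcal E=\hat\Phi_g-E\hat\Phi_g$, so that

$$E|\mathcal E(\omega)|^2=v_n:=\sigma^2(2n+1)/N^2\ge\sigma^2/N.$$

By Assumption 1 there is $c_1>0$ with

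$$\int_{\{\Lambda\le\lambda\}}\Lambda^{m+1}d\omega=c_1\mu_*[0,\lambda]\big(1+O(\lambda^{\delta/(2\beta)})\big),\qquad\lambda\to0. \tag{14}$$

This is where the index $\alpha=m-1/(2\beta)$ arises. Let $\mu$ and $\mu_{\mathcal E}$ be the images under $\Lambda$ of $(c_1v_n)^{-1}\Lambda^{m+1}|\hat\Phi_g|^2d\omega$ and $(c_1v_n)^{-1}\Lambda^{m+1}|\mathcal E|^2d\omega$. Almost surely $\mu$ has infinite support, and the $r_k$ are its orthogonal polynomials.

**Lemma 9.** *Let $\eta=N^{-\xi\delta/(8\beta)}$. With high probability,*

*(i) $|\mu_{\mathcal E}[0,\lambda]-\mu_*[0,\lambda]|\le C\eta\,\mu_*[0,\lambda]$ for $N^{-4}\le\lambda\le N^{-\xi}$,*

*(ii) $\mu[0,1]\le N^L$, and $\|P\|^2_{[0,1]}\le N^L\int P^2d\mu$ whenever $\deg P\le N$.*

*Proof.* (i) Put $\omega_\lambda=\lambda^{-1/(2\beta)}$. The variable $\int_{\{\Lambda\le\lambda\}}\Lambda^{m+1}|\mathcal E|^2$ is a nonnegative quadratic form in the errors, with mean at least $c\lambda^{m+1}\omega_\lambda/N$. The $2\pi N$-periodization of $\Lambda^{m+1}1\{\Lambda\le\lambda\}$ is at most $C\lambda^{m+1}(1+\omega_\lambda/N)$, and the integral of $|\mathcal E|^2$ over a period is $2\pi N^{-1}\sum\epsilon_j^2$. The form thus has operator norm at most $CN^{-1}\lambda^{m+1}(1+\omega_\lambda/N)$.

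The variance of such a form is at most $2\sigma^2$ times the product of its norm and its mean. The ratio of variance to squared mean is therefore at most $C(1/\omega_\lambda+1/N)\le CN^{-\xi/(2\beta)}$. Apply Chebyshev's inequality with relative deviation $\eta$ on a geometric grid of ratio $1+\eta$. The total exceptional probability is $O(\eta^{-3}N^{-\xi/(2\beta)}\log N)=o(1)$. Monotonicity in $\lambda$ and (14) give (i).

(ii) The first bound holds when $\max_j|\epsilon_j|\le N$. For the second, let $\|P\|_{[0,1]}=1$. By the Markov inequality, $|P|\ge1/2$ on an interval $I\subset[1/(8N^2),1]$ of length $1/(8N^2)$. As $\Lambda$ is Lipschitz with range $(0,1]$, the set $\Lambda^{-1}(I)$ has measure at least $cN^{-2}$. It lies in $[-CN,CN]$.

The real part of $\hat\Phi_g(\omega)$ contains the independent summand $\epsilon_0/N$, so $P(|\hat\Phi_g(\omega)|\le N^{-6})\le CN^{-5}$. By Fubini's theorem, with high probability the set of such $\omega$ in $[-CN,CN]$ has measure at most $N^{-3}$. On this event, which does not depend on the polynomial,

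$$\int P^2d\mu\ge cv_n^{-1}N^{-2(m+1)-14}.$$

Since $v_n$ is bounded by a power of $N$, (ii) follows. □

Now take $U=N^{\xi'}$, so that $V^{2\alpha+6}=1/\eta$ and $V^2\le N^\xi\le k$. Condition (b) of Lemma 8 follows from (ii), after enlarging $L$. By (i), and by monotonicity below $N^{-4}$,

$$|\mu_{\mathcal E}[0,\lambda]-\mu_*[0,\lambda]|\le C\eta(V/k)^{2\alpha+2},\qquad0\le\lambda\le V^2/k^2 .$$

On the same range, (4) and the triangle inequality in $L^2$ give

$$\big|\mu[0,\lambda]^{1/2}-\mu_{\mathcal E}[0,\lambda]^{1/2}\big|\le CN^{-\xi/2}k^{-\alpha-1}.$$

As $N^{-\xi/2}\le\eta$, it follows that $|\mu[0,\lambda]-\mu_*[0,\lambda]|\le CV^{-4}k^{-2\alpha-2}$. This gives (a), and Lemma 8 proves Theorem 4. □

**Proof of Theorem 1:** The zeros of $r_k$ lie in $(0,1)$. Denote the smallest by $\lambda_k$. It decreases in $k$, by interlacing. For the $\nu$-method we put $m=0$, $b_k=0$, $R_k=0$ and $\xi'=1$.

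**Lemma 10.** *There is $L_0$ such that, with high probability,*

$$\int\Lambda^m|\Phi_{\hat\theta_k}|^2\le N^{L_0}\lambda_k^{-2}\quad(k\ge1),\qquad\|r_k\|_{[0,1]}\le N^{L_0}/\lambda_k\quad(k\le N).$$

*Proof.* At each zero $\lambda$ of $r_k$ we have $q_k(\lambda)=1/\lambda$. For $\mathrm{CG}_m$, Gauss quadrature therefore gives $\int q_k^2d\mu\le\mu[0,1]/\lambda_k^2$. The first integral in the lemma equals $c_1v_n\int q_k^2d\mu$, and both claims follow from Lemma 9(ii). For the $\nu$-method, $|r_k|\le1$ and $|q_k|\le2k^2$, while (7) shows that $\lambda_k\le C/k^2$. □

*Step 1: Scales.* Put

$$h=N^{-1/(2s+2\beta+1)},\qquad k_*=h^{-\beta},\qquad W=N^\tau,$$

and define $\xi$ by $N^{-\xi}=h^{1/2}$. Let $\alpha_+=\max(\alpha,0)$. Since $s/\beta>\alpha_+$, we can fix $D\ge2$ with

$$Ds/\beta-(D+2)\alpha_+\ge1. \tag{15}$$

Finitely many powers of $W$, with exponents depending only on $s,\alpha,\beta$, will have to be small compared with powers of $N$. We fix $\tau>0$ so small that each of them is at most $\min(N^{\xi'},h^{-1/4})$. Define

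$$t_0=W^D/k_*,\qquad t_1=W^{1/2}/k_*,\qquad\omega_i=t_i^{-1/\beta}.$$

Then $\omega_0^{-s}=h^sW^{Ds/\beta}$ and $\omega_1^{-s}=h^sW^{s/(2\beta)}$.

*Step 2: The signal.* Fix a nonnegative, nonzero $\chi\in C_c^\infty(1,2)$. Let $\mathcal D_0$ consist of the chirps $\zeta$ given by

$$\Phi_\zeta=w^{1/2}\omega_0^{-1}\chi(t/t_0)\cos(2wt/t_0-\vartheta).$$

Here $w$ runs through the multiples of $1/W$ in $[W^{D-1}/2,\,3W^{D+2}]$, and $\vartheta\in\{\vartheta_\alpha,\vartheta_\alpha+\pi/2\}$.

Let $p_0=\lceil(L_0+3)/\tau\rceil$. Choose real $\chi_j\in C_c^\infty(1,2)$ with $\int\chi_j(y)y^{2l}dy=1\{j=l\}$ for $0\le j,l<p_0$. Let $\mathcal D_1$ consist of the $p_0$ functions given by

$$\Phi_\zeta=\pi\chi_j(t/t_1)|t'|/t_1,$$

and put $w=1$ for these.

Every $\zeta\in\mathcal D_i$ is real and satisfies

$$|\zeta(x)|\le C,\qquad|\zeta(x)|\le C_pw^{1/2}\big(w/(\omega_i|x|)\big)^p. \tag{16}$$

The second bound follows by integration by parts. The first is immediate for $\mathcal D_1$. For $\mathcal D_0$ we use van der Corput's lemma (Stein, 1993, Ch. VIII.1): if $f$ is smooth and supported in an interval on which $|S''|\ge a$, then $|\int e^{iS}f|\le Ca^{-1/2}\|f'\|_1$. Here $a\asymp w/\omega_0^2$.

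There are $O(W^{D+3})$ functions in all. Give them centres $x_\zeta\in[1/3,2/3]$ at mutual distance at least $2d$, where $d=W^{-D-4}$. By (16), each $\zeta$ is negligible outside $[-d,d]$, both uniformly and in $L^1$. Put

$$f_i=c_0\,\omega_i^{-s}\sum_{\zeta\in\mathcal D_i}\zeta(\cdot-x_\zeta),\qquad\theta_n=\theta_0+\iota\,(f_0+f_1),$$

where $\iota$ is smooth, supported in $[1/8,7/8]$ and equal to one on $[1/4,3/4]$.

We have $\|f_i\|_\infty\le Cc_0\omega_i^{-s}$, and $\Phi_{f_i}$ is supported where $|\omega|\asymp\omega_i$. Bernstein's inequality gives $\|f_i\|_s\le Cc_0$. Hence $\theta_n\in\Theta$ for a small fixed $c_0>0$, and $\theta_n\to\theta_0$ uniformly. From now on the data are generated by $\theta_n$, and

$$e_k=\|\hat\theta_k-\theta_n\|_{[0,1]}.$$

For any fixed $c>0$, the difference $\Phi_{\theta_n}-\Phi_{f_0}-\Phi_{f_1}$ is negligible on $|\omega|\ge N^c$. By (5),

$$E\hat\Phi_g=\Phi_\Psi(\Phi_{f_0}+\Phi_{f_1})+\text{negligible},\qquad N^c\le|\omega|\le\pi N. \tag{17}$$

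*Step 3: The signal does not disturb the filter.* Let $\bar k=\lceil k_*W^2\rceil$ and $k_*/W<k\le\bar k$, so that $N^\xi\le k\le N$. For $\mathrm{CG}_m$ we check (4).

Since $|\Phi_{f_i}|\le W^{C}h^{s+1}$, it follows from (17) that the frequencies $|\omega|\le\pi N$ contribute at most

$$W^Ch^{2\beta(m+2)+2s+1}=W^CN^{-1}h^{2\beta(m+1)}.$$

The integral of $|E\hat\Phi_g|^2$ over a period is $2\pi N^{-1}\sum g(z_j)^2\le C$. The other frequencies therefore contribute at most $CN^{-2\beta(m+1)}$. This is $O(N^{-1}h^{2\beta(m+1)})$, because $(Nh)^2\ge N$. The right side of (4) is at least $W^{-C}N^{-1}h^{2\beta(m+1)-1/2}$. The exponents of $W$ here depend only on $s,\alpha,\beta$, so (4) holds by the choice of $\tau$.

Theorem 4 and Lemma 6 now show the following for both families of methods. With high probability, for all these $k$ and $W/2\le u=k\sqrt\lambda\le W^{D+3}$,

$$u^{\alpha+1/2}r_k(\lambda)=c_\alpha\cos(2u-\vartheta_\alpha)+c_{\alpha+1}b_ku\sin(2u-\vartheta_\alpha)+O\Big(\frac{1+|b_k|u}{W}\Big), \tag{18}$$

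$$\lambda|r_k'(\lambda)|\le C(1+|b_k|u)\,u^{-\alpha+1/2}. \tag{19}$$

The right side of (18) changes sign for $u\in[W/2,W]$. To see this, evaluate it where the cosine is $\pm1$ if $|b_k|W\le1$, and where the sine is $\pm1$ otherwise. Taking $k=\bar k$ and using monotonicity, we obtain

$$\lambda_k\le(k_*W)^{-2}\qquad\text{for all }k\ge\bar k. \tag{20}$$

*Step 4: Localization.* Call $\varphi$ a *bump at frequency* $\omega_*$ if $\Phi_\varphi$ is supported where $|\omega|\asymp\omega_*$ and $|\Phi_\varphi^{(p)}|\le C_p\omega_*^{-p}$ for all $p$. Then $\|\varphi\|_1\le C$, and $\|\varphi*\theta_n\|_\infty\le C\omega_*^{-s}$ because all moments of $\varphi$ vanish.

For $x\in[1/3,2/3]$, every Sobolev norm of $(1-\iota)\varphi(x-\cdot)$ is $O(\omega_*^{-p})$ for all $p$. Lemma 10 bounds the norm of $\hat\theta_k$ in the Sobolev space $H^{-m\beta}$. Thus, if $\omega_*\ge h^{-1/2}$ and $1/\lambda_k$ is bounded by a fixed power of $\omega_*$,

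$$|\varphi*(\hat\theta_k-\theta_n)(x)|\le Ce_k+h^s,\qquad x\in[1/3,2/3]. \tag{21}$$

*Step 5: Iterates with $\lambda_k\le(k_*W)^{-2}$ contain too much noise.* Fix a design point $x_*\in[1/3,2/3]$. For $\Omega$ a power of two, put

$$T_\Omega=\frac1{2\pi}\int e^{-i\omega x_*}\chi(|\omega|/\Omega)\hat\Phi_g(\omega)\,d\omega .$$

This is a real Gaussian variable. The $Y_j$ with $|z_j-x_*|\le c/\Omega$ have coefficients at least $c\Omega/N$, and there are at least $\max(1,cN/\Omega)$ of them. So $\operatorname{Var}T_\Omega\ge c\Omega/N$, and

$$P(\Omega^\beta|T_\Omega|\le h^sW)\le CW(h\Omega)^{-\beta-1/2}.$$

The sum over $\Omega\ge ch^{-1}W^{1/\beta}$ is $O(W^{-1/(2\beta)})$. With high probability, therefore, $\Omega^\beta|T_\Omega|>h^sW$ for all these $\Omega$.

Given $k$, let $\Omega$ be the least power of two such that $\Lambda\le\lambda_k$ on $[\Omega,\infty)$. Then $\Omega\asymp\lambda_k^{-1/(2\beta)}\ge h^{-1}W^{1/\beta}$, and $c\le\Lambda/\lambda_k\le1$ on $[\Omega,2\Omega]$.

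For complex $z$ with $|1-z|<1$, each linear factor of $r_k(\lambda_kz)$ is a convex combination of $1$ and $1-z$, and one factor equals $1-z$. Hence $|r_k(\lambda_kz)|\le|1-z|$. By Cauchy's estimates, each derivative of $1/(1-r_k(\lambda_kz))$ is bounded on $[c,1]$, uniformly in $k$ and in the data. It follows that

$$\Phi_\varphi=\Omega^\beta\chi(|\omega|/\Omega)\,\Phi_\Psi/(1-r_k(\Lambda))$$

defines a bump at frequency $\Omega$. By (2), $\varphi*\hat\theta_k(x_*)=\Omega^\beta T_\Omega$. Since $\|\varphi*\theta_n\|_\infty\le h^s$, (21) gives

$$e_k\ge ch^sW. \tag{22}$$

In the remaining steps $\lambda_k>(k_*W)^{-2}\ge N^{-2}$, and so $k<\bar k$ by (20).

*Step 6: Reading off the error at a centre.* For $i=0,1$ take a bump $\varphi_i$ at frequency $\omega_i$ whose transform equals one where $t/t_i\in[1,2]$ and vanishes unless $t/t_i\in[1/2,4]$. Take another bump $\tilde\varphi_i$ at frequency $\omega_i$ whose transform equals one on the support of $\Phi_{\varphi_i}$. Define $\Xi_i$ by

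$$\Phi_{\Xi_i}=\Phi_{\tilde\varphi_i}\big(\hat\Phi_g/\Phi_\Psi-\Phi_{f_i}\big).$$

By (17), $\Xi_i(x)$ is Gaussian with negligible mean. Its variance is at most $C\omega_i^{2\beta+1}/N\le Ch^{2s}/W$. When $\max|\epsilon_j|\le N$, the function $\Xi_i$ has Lipschitz constant at most $N^L$ and is negligible for $|x|\ge1/a_n+1$. A union bound over a grid gives $\|\Xi_i\|_\infty\le h^s$ with high probability.

Suppose that, for some $\mathcal M>0$ and some $\zeta\in\mathcal D_i$ with parameter $w$,

$$|r_k(\Lambda)|\le C\mathcal Mw^{-1/2}\quad\text{and}\quad\Lambda|r_k'(\Lambda)|\le C\mathcal Mw^{1/2}\quad\text{on }\operatorname{supp}\Phi_{\varphi_i}, \tag{23}$$

$$\Big|\frac1{2\pi}\int r_k(\Lambda)\Phi_\zeta\Big|\ge c\mathcal M. \tag{24}$$

Let $\Phi_H=\Phi_{\varphi_i}r_k(\Lambda)$. By Lemma 7, $\|H\|_1\le C\mathcal M$ and $\int_{|x|>d}|H|=o(\mathcal M)$. The sum of the other translated members of $\mathcal D_i$ is bounded, and it is negligible within distance $d$ of $x_\zeta$. Hence (24) gives $|H*f_i(x_\zeta)|\ge c\mathcal M\omega_i^{-s}$. By (2),

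$$\varphi_i*(\hat\theta_k-\theta_n)=-H*f_i+(\varphi_i-H)*\Xi_i+\text{negligible}.$$

The second term is at most $C(1+\mathcal M)h^s$, however $H$ depends on the data. As $h^s=o(\omega_i^{-s})$, (21) yields

$$e_k\ge c\mathcal M\omega_i^{-s}-Ch^s. \tag{25}$$

*Step 7: The range $k\le k_*/W$.* Here $\|r_k\|_{[0,1]}\le N^{L_0+2}$ by Lemma 10, and $k^2t_1^2\le1/W$. Taylor's formula and the iterated Markov inequality show that

$$r_k(t_1^2y^2)=\sum_{l<p_0}d_ly^{2l}+O(N^{L_0+2}W^{-p_0}),\qquad0\le y\le4,$$

with $d_0=1$. The remainder and its derivative in $y$ are $O(1/N)$.

Let $\mathcal M=\max_l|d_l|\ge1$, attained at $l=j$. Then (23) holds with $i=1$ and $w=1$. For the member of $\mathcal D_1$ built from $\chi_j$, the integral in (24) equals

$$\int\chi_j(y)\,r_k(t_1^2y^2)\,dy=d_j+O(1/N).$$

By (25),

$$e_k\ge ch^sW^{s/(2\beta)}. \tag{26}$$

*Step 8: The range $k_*/W<k<\bar k$.* Choose a chirp parameter $w$ with $|w-kt_0|\le1/W$, and put

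$$\mathcal M=(1+|b_k|w)\,w^{-\alpha}.$$

With $y=t/t_0$ we have $u=kt=wy+O(1/W)$ on the support of $\Phi_{\varphi_0}$. So (18) and (19) give (23) with $i=0$. After the change of variable from $\omega$ to $y$, the integral in (24) becomes

$$w^{-\alpha}\!\int\chi(y)J(y)\big\{c_\alpha\cos(2wy-\vartheta_\alpha)+c_{\alpha+1}b_kwy\sin(2wy-\vartheta_\alpha)\big\}\cos(2wy-\vartheta)\,dy+O(\mathcal M/W).$$

Here $J=y^{-\alpha-1/2}t_0/(\pi\omega_0|t'|)$ satisfies $J\asymp1$ and $J'=O(1)$.

Write the trigonometric products as sums. The terms of frequency $4w$ contribute $O(\mathcal M/w)$, by one integration by parts. What remains has modulus at least $cw^{-\alpha}$ for $\vartheta=\vartheta_\alpha$, and at least $c|b_k|w^{1-\alpha}$ for $\vartheta=\vartheta_\alpha+\pi/2$. One of the two chirps therefore satisfies (24). From (25) and (15),

$$e_k\ge ch^sW^{Ds/\beta-(D+2)\alpha_+}-Ch^s\ge ch^sW. \tag{27}$$

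The bounds (22), (26) and (27) cover every $k$. They hold on the intersection of finitely many events of high probability, none of which depends on $k$. Theorem 1 follows with $\kappa=\frac\tau2\min(1,s/(2\beta))$. □

**Proof of Corollary 2:** If the band contains both $\theta_n$ and $\hat\theta_k$, its maximal width is at least $e_k$. Now apply Theorem 1. □

**Proof of Corollary 3:** The space $\Theta$ is complete. The functions $\theta_0$ admitted in Theorem 1 are dense in it, as one sees by slightly shrinking the support and the amplitude and then mollifying.

If $\|\theta-\theta_n\|_\infty<e^{-n}$, the laws of the data under $\theta$ and $\theta_n$ differ by $O(\sqrt n\,e^{-n})$ in total variation. So for each $l$, the set of $\theta$ for which the probability in the corollary exceeds $1-1/l$ for some $n\ge l$ contains a neighbourhood of $\theta_n$ for all large $n$. As $\theta_n\to\theta_0$, this set has dense interior. Baire's theorem completes the proof. □

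**Proof of Theorem 5:** Now $h=k^{-1/\beta}$. Put $\sigma_k=(Nh^{2\beta+1})^{-1/2}$ and note that $Nh\ge N^{2/3}$. We have $\hat\theta_k(x)=N^{-1}\sum_jY_jG(x-z_j)$, where

$$\Phi_G=(1-\rho_k^\alpha(\Lambda))/\Phi_\Psi,\qquad|\Phi_G|\le2\min(1/t,\,k^2t).$$

With $\beta'=\min(1,\beta-1)/2$, integration of this bound gives

$$\|\Phi_G\|_2^2\le Ch^{-2\beta-1},\quad\|G\|_\infty\le Ch^{-\beta-1},\quad|G(x)-G(x')|\le Ch^{-\beta-1}\big(|x-x'|/h\big)^{\beta'}. \tag{28}$$

*Bias.* The function $1-\Lambda$ is nonnegative with bounded second derivative, so $(\Lambda')^2\le C(1-\Lambda)$. Together with Assumption 1, this gives $(1+|\omega|)|\Lambda'|\le C\Lambda\sqrt{1-\Lambda}$.

Decompose $\theta$ into smooth dyadic frequency blocks, with $1+|\omega|\asymp2^j$ on the $j$th block, $j\ge0$. This block has sup-norm at most $C2^{-js}$. Apply (6) and Lemma 7 with $w=1+k2^{-j\beta}$ to obtain

$$\|\rho_k^\alpha(A^*A)\theta\|_\infty\le C\sum_{j\ge0}2^{-js}(1+k2^{-j\beta})^{-\alpha}\le Ch^s,$$

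where the last step uses $s<\alpha\beta$.

In (5), one of $|\omega|$ and $|\omega+2\pi lN|$ is at least $\pi|l|N$. The terms with $l\ne0$ and the remainder therefore add at most $Ck^2N^{-\beta}=C\sigma_k(Nh)^{1/2-\beta}$. Hence

$$\|E\hat\theta_k-\theta\|_{[0,1]}\le Ch^s+C\sigma_kN^{-1/3}. \tag{29}$$

*Stochastic term.* The process $\hat\theta_k-E\hat\theta_k$ has the law of $\sigma X_k$. By Poisson summation and Parseval's identity,

$$\operatorname{Var}X_k(x)\le\frac CN\int_{-\pi N}^{\pi N}\Big(\sum_l|\Phi_G(\omega+2\pi lN)|\Big)^2d\omega\le\frac CN\big(h^{-2\beta-1}+k^4N^{1-2\beta}\big)\le C\sigma_k^2 .$$

By (28), $\|X_k\|_{[0,1]}$ differs from the maximum over a grid of $N^L$ points by $O(\sigma_k/N)$ in mean. Thus $E\|X_k\|_{[0,1]}\le C\sigma_k\sqrt{\log N}$. This proves the risk bound and the bound on $c_{k,\gamma}$.

*Coverage.* By (6), $1-\rho_k^\alpha(\Lambda)\ge1/2$ for $|\omega|\le2c_2/h$, if $c_2$ is small. The bump with $\Phi_\varphi=h^{-\beta}\chi(h|\omega|/c_2)\Phi_\Psi$ therefore satisfies $\varphi*G(0)\ge ch^{-\beta-1}$. Since $|\varphi(x)|\le Ch^{-1}(1+|x|/h)^{-2}$, it follows from (28) that $|G|\ge ch^{-\beta-1}$ on an interval of length $ch$ inside $[-Ch,Ch]$. Consequently $\operatorname{Var}X_k(x)\ge c\sigma_k^2$ on $[0,1]$.

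We use Nazarov's inequality (Chernozhukov, Chetverikov and Kato, 2017, Lemma A.1). For $p$ centred jointly Gaussian variables with variances at least $\sigma_0^2$, it bounds the probability that their maximal modulus lies in a given interval of length $a$ by $Ca\sqrt{\log(2p)}/\sigma_0$. Applied on the grid, it gives

$$P\big(\|X_k\|_{[0,1]}\le c_{k,\gamma}+\eta_n\big)\to1-\gamma\qquad\text{whenever }\eta_n=o\big(\sigma_k/\sqrt{\log N}\big).$$

The bias (29) is of this order because $Nh^{2s+2\beta+1}\log N\to0$. So is $(\hat\sigma-\sigma)c_{k,\gamma}$, in probability and uniformly over $\Theta$. This proves the coverage statement. □
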